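\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
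\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}

\title[From diffusion samplers to randomized annealing]{From diffusion samplers to randomized simulated annealing: a constant-factor reduction for planted spin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Huang, Mohanty, Rajaraman, and Wu asked whether a guarantee for algorithmic stochastic localization can be converted, in general, into a guarantee for simulated annealing.
We give such a conversion for a randomized annealing schedule, in which the couplings follow a Brownian bridge from zero to their given values.
It applies at any fixed temperature to planted Ising systems with Gaussian disorder, of mean-field, bounded-degree, or linear-regression type.

Suppose that, at the target temperature and at every higher one, the Gibbs distribution smoothed by a small fixed Gaussian noise is within expected squared Wasserstein distance $K$ of an $O(1)$-Lipschitz image of a Gaussian.
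The Lipschitz map need not be known or computable.
Then annealing with $\mathrm{poly}(n/\eps)$ Glauber updates has expected Kullback--Leibler error $O(K)+\eps+e^{-\Omega(n)}$.
The loss is a constant factor for every size of $K$, and no tail bound is needed.
In particular, $K=o(1)$ gives sampling in total variation.
After reweighting, $K=o(\log n)$ gives sampling in total variation and approximate counting in polynomial time.

The proof combines an entropy tensorization inequality with additive defect $O(K)$ and a comparison process in which the planted signal moves.
For the ordinary deterministic schedule, we prove a reduction for every Ising model of bounded spectral width, under a stronger hypothesis on the tail of the error.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Diffusion samplers and Markov chains are the two main ways to sample from a disordered spin system.
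A diffusion sampler, such as algorithmic stochastic localization (ASL), transports Gaussian noise to the Gibbs distribution.
It needs an estimator of posterior means that is designed for the model.
Simulated annealing makes single-spin updates while the temperature is lowered, and needs only the Hamiltonian.

For the Sherrington--Kirkpatrick (SK) model and for spherical spin glasses, guarantees for ASL came first \cite{EMS,Cel,HMP}.
Guarantees for annealing in the same ranges came later and required new estimates for each model \cite{HMRW,HLY,DHMR}.
Huang, Mohanty, Rajaraman, and Wu \cite{HMRW} asked whether there is a general reduction from the first kind of guarantee to the second.

The obstacle is that ASL guarantees usually bound an \emph{expected} error.
Davies, Lee, Sandhu, and Shi \cite{DLSS} showed that such a bound yields a weak Poincar\'e inequality (WPI).
Its defect is too large for the analysis of annealing, which pays the defect at each of polynomially many temperatures.
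Hou, Liu, and Yu \cite{HLY} overcame this for the SK model by proving that the error is $O(\log n)$ outside an event of arbitrarily small polynomial probability.

We show that the expected error suffices once the annealing schedule is randomized.

To describe the models, let $\Omega=\{\pm1\}^n$, let $\pi$ be a product distribution on $\Omega$ with full support, and let $\Phi:\Omega\to\R^d$ be a vector of \emph{features}.
Draw $X\sim\pi$ and an independent standard Brownian motion $B$ in $\R^d$.
For $0\le s\le1$, set
\begin{equation}\label{eq:model}
 Y_s=s\Phi(X)+B_s,\qquad
 H_s(x)=\ip{Y_s}{\Phi(x)}-\frac s2|\Phi(x)|^2,\qquad
 \mu_s(x)\propto\pi(x)e^{H_s(x)}.
\end{equation}
Then $\mu_s$ is the law of $X$ given $(Y_u)_{u\le s}$.
The task is to sample from $\mu_1$, given $Y_1$.
We write $x_e=\prod_{i\in e}x_i$ for $e\subseteq[n]$.

\begin{definition}\label{def:admissible}
Fix an integer $p\ge2$ and $\Lambda\ge1$.
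The model is \emph{admissible} if it is of one of three types.
\begin{enumerate}[label=(\alph*)]
\item \emph{Mean-field.} We have $\Phi(x)=(\sqrt{w_e}\,x_e)_{1\le|e|\le p}$, where $w_e\ge0$, $\sum_{e\ni i}w_e\le\Lambda$ for all $i$, and $\sum_{e\ni i,j}w_e\le\Lambda/n$ for all $i\ne j$.
\item \emph{Bounded-degree.} The features have the same form, $\sum_{e\ni i}w_e\le\Lambda$ for all $i$, and each $i$ lies in at most $\Lambda$ sets $e$ with $w_e>0$.
\item \emph{Linear.} We have $\Phi(x)=Ax$ with $\|A\|_{\mathrm{op}}^2\le\Lambda$.
\end{enumerate}
\end{definition}

These types include planted mixed and multi-species $p$-spin models, spiked tensor models, the Gaussian Edwards--Anderson model on the Nishimori line, and linear regression with a binary signal.
The constant $\Lambda$ is arbitrary, so there is no high-temperature assumption.
For uniform $\pi$ and pair weights $w_{ij}=\beta^2/n$, the measure $\mu_s$ is the planted SK model at inverse temperature $\beta\sqrt s$.

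A \emph{Glauber update} for $\mu$ picks a uniformly random site and redraws its spin from $\mu$, conditionally on the other spins.
We study the following algorithm.

\begin{algo}[Bridge annealing]\label{alg:bridge}
The input is $Y_1$ and two positive integers $m,N$.
\begin{enumerate}
\item Draw an independent standard Brownian bridge $(b_s)_{0\le s\le1}$ in $\R^d$. Set $Y_s=sY_1+b_s$, and define $H_s$ and $\mu_s$ by \eqref{eq:model}.
\item Draw $x\sim\pi$.
\item For $k=0,\ldots,N$, apply $2m$ Glauber updates for $\mu_{k/N}$ to $x$. Return $x$.
\end{enumerate}
\end{algo}

The path built in the first step has the law of the path in \eqref{eq:model}.
If $b_s$ is omitted, then $H_s=sH_1$ and the algorithm is ordinary simulated annealing.

\subsection{Our results}

We first define the benchmark against which annealing is compared.
A law $\nu$ on $\R^n$ satisfies the log-Sobolev inequality $\LSI(L)$ if $\Ent_\nu f\le\frac L2\int|\nabla f|^2f^{-1}\,d\nu$ for all smooth $f>0$.
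Every $\sqrt L$-Lipschitz image of a standard Gaussian vector, of any dimension, satisfies $\LSI(L)$.
Write $\gamma_v=N(0,vI_n)$, let $W_2$ be the unnormalized Wasserstein distance, and let $D$ be the Kullback--Leibler divergence.

\begin{definition}
For a law $\mu$ on $\Omega$ and $v,L>0$, let
\[
 K_{v,L}(\mu)=\inf\bigl\{W_2^2(\mu*\gamma_v,\nu):\ \nu\text{ satisfies }\LSI(L)\bigr\}.
\]
\end{definition}

A sampler that is Lipschitz in its Gaussian seed gives an upper bound on $K_{v,L}(\mu)$, whatever its running time.
Lemma~\ref{lem:samplers} makes this explicit for diffusion samplers and for generators followed by randomized rounding.

Our first result is a deterministic functional inequality.
It is approximate tensorization of entropy, stated for mutual information, with an additive defect.
An \emph{Ising model of spectral width at most $\lambda$} is a law on $\Omega$ proportional to $\exp(\frac12\ip{x}{Jx}+\ip hx)$, where $J$ is symmetric and $\lambda_{\max}(J)-\lambda_{\min}(J)\le\lambda$.

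\begin{theorem}[Tensorization with an additive defect]\label{thm:tensor}
Let $v,L>0$ and $a=2+L/v$.
Let $\mu$ be an Ising model of spectral width at most $1/(3v)$.
For every finite-valued random variable $S$ jointly distributed with $X\sim\mu$,
\[
 I(X;S)\le a\sum_{i=1}^nI(X_i;S\mid X_{-i})+\frac a{2v}K_{v,L}(\mu).
\]
Consequently, if $X^{(m)}$ is obtained from $X$ by $m$ Glauber updates, then
\[
 I(X;X^{(m)})\le ne^{-m/(an)}+\frac a{2v}K_{v,L}(\mu).
\]
\end{theorem}

The main result is the reduction.

\begin{theorem}[Annealing matches Lipschitz samplers]\label{thm:main}
Fix $p$ and $\Lambda$.
There are constants $v\in(0,1/3]$ and $c,C>0$, depending only on $(p,\Lambda)$, with the following property.
Consider an admissible model, let $L\ge1$ and $\eps\in(0,1)$, and set
\[
 \cK=L^2\Bigl(\sup_{0\le s\le1}\E K_{v,L}(\mu_s)+e^{-cn}\Bigr).
\]
For a choice of $m,N$ that depends only on $(p,\Lambda,n,L,\eps)$, Algorithm~\ref{alg:bridge} makes at most $C(nL/\eps)^{28}$ Glauber updates, and the law $\widehat\mu$ of its output given $Y_1$ satisfies
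\[
 \E D(\mu_1\,\|\,\widehat\mu)\le C\cK+\eps .
\]
\end{theorem}

The error is linear in the error of the best Lipschitz sampler, and the running time does not depend on that error.
We have not tried to optimize the exponent.
For ASL the theorem reads as follows.

\begin{corollary}[Reduction from ASL]\label{cor:asl}
Consider an admissible model.
Let $T=1/v$, with $v$ from Theorem~\ref{thm:main}, and let $Z_t=tX+B'_t$ for an independent standard Brownian motion $B'$ in $\R^n$.
Suppose that for every $s\in[0,1]$ there is a Borel estimator $\widehat m_{s,t}(y,z)\in[-1,1]^n$ that is $\ell$-Lipschitz in $z$ and satisfies
\[
 \int_0^T\E\bigl|\widehat m_{s,t}(Y_s,Z_t)-\E[X\mid Y_s,Z_t]\bigr|^2\,dt\le\kappa .
\]
Then, for every $\eps\in(0,1)$, Algorithm~\ref{alg:bridge} achieves $\E D(\mu_1\|\widehat\mu)\le C'(\kappa+e^{-cn})+\eps$ with at most $C'(n/\eps)^{28}$ updates.
Here $C'$ depends only on $(p,\Lambda,\ell)$.
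\end{corollary}

By Girsanov's theorem, the integral is twice the expected divergence between the exact localization path and the ASL path on $[0,T]$.
Thus annealing inherits the Girsanov bound of ASL up to a constant factor, without access to the estimator.

When $\cK=o(1)$, Pinsker's inequality gives vanishing total-variation error.
Analyses of ASL often give an error of order one and then remove it by reweighting \cite{LSS,Li}.
The same step is available for annealing.
Let $\cZ=\sum_x\pi(x)e^{H_1(x)}$.

\begin{theorem}[Total variation and counting]\label{thm:weighted}
In the setting of Theorem~\ref{thm:main}, let $R\ge\exp(C(1+\cK)/\eps)$ be an integer.
Weighted annealing (Algorithm~\ref{alg:weighted}), with $R$ runs of at most $C(nL)^{29}$ Glauber updates each, returns a sample and an estimate $\widehat\cZ$.
The law $\widetilde\mu$ of the sample given $Y_1$, and the estimate, satisfy
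\[
 \E\,\dtv(\widetilde\mu,\mu_1)\le\eps,\qquad \E\bigl|\widehat\cZ/\cZ-1\bigr|\le\eps .
\]
In particular, if $L=O(1)$ and $\cK=o(\log n)$, both errors can be made $o(1)$ with polynomially many updates.
\end{theorem}

The last result concerns the ordinary schedule and a fixed instance.
It uses no planting, but it assumes a tail bound, as in \cite{HLY}.
Let $\cE_\mu(f)=\frac1n\sum_i\E\Var(f(X)\mid X_{-i})$ for $X\sim\mu$, and let $\osc f=\max f-\min f$.

\begin{theorem}[The deterministic schedule]\label{thm:wpi}
Let $\mu\propto e^H$ be an Ising model of spectral width at most $1/(3v)$, and let $\eps\in(0,1/8)$.
Suppose that $Z\sim\mu*\gamma_v$ can be coupled with a vector $\widehat Z$ whose law satisfies $\LSI(L)$, in such a way that $\PP(|Z-\widehat Z|^2>K)\le\eps$.
Then, for every $f:\Omega\to\R$,
\[
 \Var_\mu f\le n^2e^{8K/v}\eps^{-3-16L/v}\,\cE_\mu(f)+5\eps\,(\osc f)^2 .
\]
Suppose further that $v,L$ are constants and $\osc H\le n^{O(1)}$, and that for every fixed $M$ the hypothesis holds for all the laws proportional to $e^{\beta H}$, $0\le\beta\le1$, with $\eps=n^{-M}$ and $K=O_M(\log n)$.
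Then ordinary simulated annealing samples $\mu$ to any inverse-polynomial accuracy in total variation with polynomially many updates.
\end{theorem}

These results are reductions, and we do not verify their hypotheses for any new model.
Theorems~\ref{thm:main} and~\ref{thm:weighted} are stated under the planted law.
Their consequences in probability pass to any disorder law that is contiguous to it, such as that of the SK model at $\beta<1$ \cite[Lemma~3.3]{HLY}.
When $\cK$ is large, Theorem~\ref{thm:main} bounds the divergence in the stated direction only, and we do not claim a Wasserstein bound.
We also do not prove a constant-factor reduction for the deterministic schedule.

\subsection{Related work}

\subsubsection{Diffusion samplers}
ASL was introduced by El Alaoui, Montanari, and Sellke \cite{EMS}, and Celentano \cite{Cel} extended their SK result to all $\beta<1$.
Total-variation guarantees are known for spherical models \cite{HMP}, for the SK model \cite{LSS}, and for the SK model in a field under the strict de Almeida--Thouless condition \cite{Li}.

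\subsubsection{From localization to annealing}
The analysis of annealing through WPIs is due to \cite{HMRW}.
That paper and \cite{DHMR} derive a WPI from high-probability covariance bounds along the localization path.
A spectral gap for the SK model at $\beta<1$ is reported in \cite{OAI}.
The works closest to ours are \cite{DLSS,HLY}, which use a Lipschitz approximation of the posterior mean as a tool of proof.
Table~\ref{tab:compare} compares their hypotheses with ours.
Theorem~\ref{thm:wpi} is modeled on the two-path criterion \cite[Lemma~6.1]{HLY}, and replaces the approximate posterior mean by an arbitrary sampler.
Both are related to Milman's theorem that concentration implies isoperimetry under a curvature lower bound \cite{Mil}.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{@{}p{0.14\textwidth}p{0.39\textwidth}p{0.39\textwidth}@{}}
\toprule
Work & Input & Output\\
\midrule
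\cite{DLSS} & ASL with divergence $O(1)$ & WPI with coefficient $ne^{C/\eps}$ and defect $\eps$\\
\cite{HLY} & Lipschitz estimator with error $O(\log n)$, failing with probability $n^{-M}$ & ordinary annealing with inverse-polynomial error\\
Theorem~\ref{thm:main} & any Lipschitz sampler with expected error $K$, for any $K$ & bridge annealing with divergence $O(K)+o(1)$\\
\bottomrule
\end{tabular}
\medskip
\caption{Deriving Markov chain guarantees from a Lipschitz approximation.}
\label{tab:compare}
\end{table}

\subsubsection{Annealing without mixing}
It is known that annealing only needs to equilibrate the observables that change along its path.
This appears in the transport analyses \cite{GTC,HJLWZ} and in the energy estimate of Galanis, \v Stefankovi\v c, and Zhang \cite{GSZ}.
Annealing through the posteriors given part of the data goes back at least to Chopin \cite{Cho}.
Xun, Gupta, and Price \cite{XGP} anneal through progressively less noisy measurements in linear inverse problems, which is the kind of schedule used here.
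Our contribution is the error bound.
Its proof uses a comparison on path space in the tradition of annealed importance sampling \cite{Neal}.

\section{Technical overview}

\subsection{A contraction that survives approximation}
A measure that is close to a log-Sobolev measure $\nu$ can have arbitrarily bad bottlenecks on sets of small mass.
However, such sets carry little information.
Adding Gaussian noise contracts the divergence to $\nu$ by a constant factor.
We apply this contraction to the law of $X$ given $S$, and average over $S$.
The averaged divergence splits exactly into a mutual information and the approximation error.
This gives
\[
 I(X;S)\lesssim I(X;S\mid Z)+K,
\]
where $Z$ is a slightly noisy copy of $X$.

\subsection{Features relax}
Let $S$ be the end of a long Glauber run from $X$.
Once $Z$ is known, only a sparse set of spins is uncertain, and these spins interact weakly.
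Hence $I(X;S\mid Z)$ is small at every fixed temperature, and $I(X;S)\lesssim K$ up to a small error.
A transport inequality then shows that knowing $S$ moves the conditional mean of $\Phi(X)$ by $O(\sqrt K)$.

\subsection{Letting the signal move}
These estimates hold at equilibrium, whereas the annealed configuration is out of equilibrium.
We therefore compare the algorithm with a process in which each increment of $Y$ is generated from the \emph{current configuration}.
By Bayes' rule, this process is exactly at equilibrium at every step, and its path $Y$ has the planted law.
The chain rule for the divergence takes all expectations under this process, so only equilibrium estimates are needed.

In a step of length $\delta$, the increment of $Y$ is Gaussian noise of variance $\delta$ to leading order.
The step costs about $\delta$ times the squared displacement of the conditional mean of $\Phi$, which is $O(\delta K)$.
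Summing over the $1/\delta$ steps gives $O(K)$.

\section{Preliminaries}

We write $\mu(f)$ for the mean of $f$ under $\mu$.
For vector-valued $f$, the variance is the sum of the variances of the coordinates.
The function $K_{v,L}$ is continuous in $\mu$, by the triangle inequality for $W_2$.

\subsection{Information along Glauber dynamics}

\begin{lemma}\label{lem:dissipation}
Let $X\sim\mu$, let $X^{(j)}$ be the state after $j$ Glauber updates from $X$, and let $I_j=I(X;X^{(j)})$.
Then
\[
 \sum_iI(X_i;X^{(j)}\mid X_{-i})\le n(I_j-I_{j+1}).
\]
For every $m\ge1$, the left side is at most $n^2/m$ for some $j<m$.
\end{lemma}

\begin{proof}
Let $X^-$ be obtained from $X$ by one further, independent update.
By reversibility, $I(X^-;X^{(j)})=I_{j+1}$.
The state $X^-$ is generated from $(i,X_{-i})$ with $i$ uniform.
Data processing and the chain rule give
\[
 I_{j+1}\le\frac1n\sum_iI(X_{-i};X^{(j)})=I_j-\frac1n\sum_iI(X_i;X^{(j)}\mid X_{-i}).
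\]
The last claim follows by summing over $j<m$, since $I_0\le n\log2$.
\end{proof}

\subsection{Functional inequalities}

We use the following standard facts.

\begin{lemma}\label{lem:lsi}
Let $\nu$ satisfy $\LSI(L)$, let $\alpha$ be a law on $\R^n$ with finite second moment, and let $u>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $W_2^2(\alpha,\nu)\le2L\,D(\alpha\|\nu)$.
\item The law $\nu*\gamma_u$ satisfies $\LSI(L+u)$, and $D(\alpha*\gamma_u\|\nu*\gamma_u)\le\frac L{L+u}D(\alpha\|\nu)$.
\item $D(\alpha*\gamma_u\|\nu*\gamma_u)\le W_2^2(\alpha,\nu)/(2u)$.
\item Two sets of $\nu$-measure at least $\eps$ are at distance at most $2\sqrt{2L\log(1/\eps)}$.
\end{enumerate}
\end{lemma}

Part (i) is the Otto--Villani theorem \cite{OV}.
Part (ii) is the forward step in the analysis of the proximal sampler \cite{CCSW}: along the heat flow, the divergence satisfies $D'\le-D/(L+u)$.
Part (iii) follows from joint convexity of $D$.
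Part (iv) follows from Herbst's concentration bound for the distance to one of the sets.

\begin{lemma}[\cite{AJKPV}]\label{lem:smooth}
There are absolute constants $A_0,C_0>0$ with the following property.
Let $h$ be a multilinear polynomial in $k$ variables with $\|\nabla^2h(x)\|_{\mathrm{op}}\le A_0$ for all $x\in\{\pm1\}^k$.
If $X$ has law proportional to $e^h$ on $\{\pm1\}^k$, then $\Var f(X)\le C_0\sum_i\E\Var(f(X)\mid X_{-i})$ for all $f$.
\end{lemma}

\subsection{Lipschitz samplers}

\begin{lemma}\label{lem:samplers}
Let $\mu$ be a law on $\Omega$ and $0<v\le1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $T=1/v$, $X\sim\mu$, $Z_t=tX+B'_t$, and $m_t(Z_t)=\E[X\mid Z_t]$.
Let $\widehat m_t(z)\in[-1,1]^n$ be Borel and $\ell$-Lipschitz in $z$.
Then, with $L=e^{2\ell T}$,
\[
 K_{v,L}(\mu)\le L\int_0^T\E|m_t(Z_t)-\widehat m_t(Z_t)|^2\,dt .
\]
\item Let $G$ be a standard Gaussian vector and let $F$ be an $\ell$-Lipschitz map into $\R^n$.
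Let $\rho$ be the law of $n$ spins that are independent given $G$, with means $\tanh F_i(G)$.
Then $K_{v,L}(\mu)\le\min\{W_2^2(\mu,\rho),\,2L\,D(\mu\|\rho)\}$ with $L=C_v(1+\ell^2)$, where $C_v$ depends only on $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), the innovation representation \cite{EM} gives $dZ_t=m_t(Z_t)\,dt+d\widetilde B_t$ for a Brownian motion $\widetilde B$.
Solve $d\widehat Z_t=\widehat m_t(\widehat Z_t)\,dt+d\widetilde B_t$ with $\widehat Z_0=0$.
By Gronwall's inequality,
\[
 |Z_T-\widehat Z_T|\le e^{\ell T}\int_0^T|m_t(Z_t)-\widehat m_t(Z_t)|\,dt .
\]
The same inequality shows that $\widehat Z_T/T$ is an $e^{\ell T}T^{-1/2}$-Lipschitz function of $\widetilde B$ in the Cameron--Martin norm.
By the log-Sobolev inequality for Wiener measure, its law satisfies $\LSI(L)$.
Since $Z_T/T\sim\mu*\gamma_v$ and $T\ge1$, Cauchy--Schwarz proves (i).

For (ii), it suffices to show that $\rho*\gamma_v$ satisfies $\LSI(L)$.
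The two bounds then follow from Lemma~\ref{lem:lsi}(i), because convolution decreases $W_2$ and $D$.
Let $\nu_h$ be the law of $Z=\sigma+\sqrt v\,G'$, where the spins $\sigma_i$ are independent with means $\tanh h_i$.
The one-dimensional factors of $\nu_h$ satisfy $\LSI(C_v)$ uniformly in $h$ \cite{BGMZ}, and hence so does $\nu_h$.

For bounded $f>0$, let $g(h)=\nu_h(f)$.
Then $\nabla g(h)=\nu_h(f\psi)$, where $\psi_i=\E[\sigma_i\mid Z_i]-\tanh h_i$.
The $\psi_i$ are independent and centered, and each lies in an interval of length two.
Hoeffding's lemma and the variational formula for entropy give $|\nabla g|^2/g\le2\Ent_{\nu_h}f$.
The Gaussian log-Sobolev inequality now yields
\[
 \Ent_{\rho*\gamma_v}f=\E\Ent_{\nu_{F(G)}}f+\Ent g(F(G))\le(1+\ell^2)\,\E\Ent_{\nu_{F(G)}}f .
\]
Applying $\LSI(C_v)$ to each $\nu_{F(G)}$ completes the proof.
\end{proof}

\section{Tensorization with an additive defect}

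In this section $X\sim\mu$, the variable $S$ is finite-valued, and $\mu^S$ is the law of $X$ given $S$.
We write $Z^{u}=X+\sqrt u\,G$, where $G$ is standard Gaussian and independent of $(X,S)$.

\begin{lemma}\label{lem:robust}
Let $\mu$ be any law on $\Omega$.
Set $K=K_{v,L}(\mu)$ and $a=2+L/v$.
Then
\begin{align}
 I(X;S)&\le a\Bigl(I(X;S\mid Z^{3v})+\frac K{2v}\Bigr),\label{eq:robust-info}\\
 \E W_2^2(\mu^S*\gamma_{2v},\mu*\gamma_{2v})&\le4(L+v)\Bigl(I(X;S)+\frac Kv\Bigr).\label{eq:robust-transport}
\end{align}
\end{lemma}

\begin{proof}
Fix $\nu$ satisfying $\LSI(L)$.
Set $\nu'=\nu*\gamma_v$ and $D_0=D(\mu*\gamma_{2v}\|\nu')$.
By Lemma~\ref{lem:lsi}, the law $\nu'$ satisfies $\LSI(L+v)$, and $D_0\le W_2^2(\mu*\gamma_v,\nu)/(2v)$.
For every reference law $\alpha$,
\begin{equation}\label{eq:golden}
 \E D(\mu^S*\gamma_u\|\alpha)=I(Z^u;S)+D(\mu*\gamma_u\|\alpha).
\end{equation}
Using \eqref{eq:golden} twice, with Lemma~\ref{lem:lsi}(ii) in between, we get
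\begin{align*}
 I(Z^{3v};S)&\le\E D(\mu^S*\gamma_{3v}\|\nu'*\gamma_v)\\
 &\le\frac{L+v}{L+2v}\,\E D(\mu^S*\gamma_{2v}\|\nu')
 \le\Bigl(1-\frac1a\Bigr)\bigl(I(X;S)+D_0\bigr).
\end{align*}
Since $I(Z^{3v};S)=I(X;S)-I(X;S\mid Z^{3v})$, it follows that $I(X;S)\le a(I(X;S\mid Z^{3v})+D_0)$.

Next apply the triangle inequality through $\nu'$, then Lemma~\ref{lem:lsi}(i) and \eqref{eq:golden}.
This bounds the left side of \eqref{eq:robust-transport} by $4(L+v)(I(X;S)+2D_0)$.
Taking the infimum over $\nu$ proves both claims.
\end{proof}

For quadratic Hamiltonians, the conditional term is controlled by the Hubbard--Stratonovich decomposition, used as in \cite{BB}.

\begin{lemma}\label{lem:hs}
Let $\mu$ be an Ising model of spectral width at most $1/u$.
For all $S$ and $f$,
\[
 I(X;S\mid Z^u)\le\sum_iI(X_i;S\mid X_{-i}),\qquad
 \E\Var(f(X)\mid Z^u)\le n\,\cE_\mu(f).
\]
\end{lemma}

\begin{proof}
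Adding a multiple of the identity to $J$ does not change $\mu$, so assume $0\preceq J\preceq u^{-1}I_n$.
With a fresh standard Gaussian vector $G'$, set $U=JZ^u+(J-uJ^2)^{1/2}G'$.
Given $X=x$, we have $U\sim N(Jx,J)$.
The likelihood of $x$ is proportional to $\exp(\ip Ux-\frac12\ip x{Jx})$, so the law of $X$ given $U$ is a product measure.
Therefore
\[
 I(X;S\mid Z^u)\le I(X;S\mid U)\le\sum_iI(X_i;S\mid X_{-i},U)\le\sum_iI(X_i;S\mid X_{-i}).
\]
The first step uses $I(U;S)\le I(Z^u;S)$.
The second is tensorization of entropy for product measures.
The third holds because $S$ and $U$ are independent given $X$.
The variance bound follows by the same three steps, using the law of total variance and the Efron--Stein inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
The first claim is \eqref{eq:robust-info} combined with Lemma~\ref{lem:hs}.
Let $I_*=aK_{v,L}(\mu)/(2v)$.
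Taking $S=X^{(j)}$ and using Lemma~\ref{lem:dissipation} gives $I_j-I_*\le an(I_j-I_{j+1})$.
Hence $I_{j+1}-I_*\le(1-\frac1{an})(I_j-I_*)$, and iteration proves the second claim.
\end{proof}

\section{Relaxation of the features}

Throughout this section and the next, the model is admissible, and $c,C$ denote positive constants that depend only on $(p,\Lambda)$.
In all three types, $|\Phi(x)|^2\le\Lambda n$.

For $X\sim\mu$, let $S,S'$ be the results of two conditionally independent runs of $m$ Glauber updates from $X$.
Define
\[
 \eta_m(\mu)=I(X;S\mid Z^{3v}),\qquad
 V_m(\mu)=\E\bigl|\E[\Phi(X)\mid S,S']-\mu(\Phi)\bigr|^2 .
\]

\begin{proposition}\label{prop:features}
There is $v\in(0,1/3]$, depending only on $(p,\Lambda)$, such that for all $s\in[0,1]$, $m\ge1$, and $L\ge1$,
\[
 \E V_m(\mu_s)\le CL^2\bigl(\E K_{v,L}(\mu_s)+n^2m^{-1/4}+e^{-cn}\bigr).
\]
\end{proposition}

We first bound $\eta_m$.
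For types (a) and (b), we condition on the set where two replicas disagree.
Related uses of this set appear in \cite{BER,GS}.

\subsection{Two replicas given a noisy copy}

Fix $s$, and let $Z=X+\sqrt{3v}\,G$, where $X$ is the planted signal.
Given $(Y_s,Z)$, let $X'$ be an independent copy of $X$.
Set $M=(X+X')/2$ and $\mathcal D=\{i:M_i=0\}$.

Let $\varphi$ be the density of $\gamma_{3v}$.
For $x,x'\in\Omega$, the product $\varphi(z-x)\varphi(z-x')$ depends on $(x,x')$ only through $x+x'$.
The same is true of $\pi(x)\pi(x')$.
It follows that, given $(Y_s,M)$, both $X$ and $X'$ have the law
\[
 \lambda_M(x)\propto\exp\bigl(H_s(x)+H_s(2M-x)\bigr)
\]
on the subcube of points that agree with $M$ outside $\mathcal D$.
Let $\Gamma=\Gamma(Y_s,M)$ be the least nonnegative constant such that $\Var f(\sigma)\le\Gamma\sum_i\E\Var(f(\sigma)\mid\sigma_{-i})$ for $\sigma\sim\lambda_M$ and all $f$.

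\begin{lemma}\label{lem:replica}
For types \textup{(a)} and \textup{(b)}, there is $v\in(0,1/(3\Lambda)]$, depending only on $(p,\Lambda)$, such that $\PP(\Gamma>t)\le Cn/t+Ce^{-cn}$ for all $t>0$ and $s\in[0,1]$.
\end{lemma}

\begin{proof}
Up to an additive constant, $H_s(x)=\sum_eJ_ex_e$.
Given $X$, the couplings $J_e$ are independent with laws $N(sw_eX_e,sw_e)$.

Let $\theta=\PP(N(0,3v)>1)$, which tends to zero with $v$.
Given $Y_s$, the set $\{i:\operatorname{sign}Z_i\ne X_i\}$ contains each site independently with probability $\theta$.
The corresponding set for $X'$ has the same conditional law, and $\mathcal D$ lies in the union of the two sets.
Hence, for every $A\subseteq[n]$,
\begin{equation}\label{eq:sparse}
 \PP(|\mathcal D|>4\theta n)\le2e^{-\theta n/3},\qquad
 \PP(A\subseteq\mathcal D\mid Y_s)\le2(2\sqrt\theta)^{|A|}.
\end{equation}
The second bound holds because one of the two sets must contain at least half of $A$.

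\emph{Type (a).}
Put $\alpha=4\theta$ and condition on $X$.
Fix a set $A$ with $|A|\le\alpha n$, a point $x\in\Omega$ that agrees with $X$ outside $A$, and a unit vector $u$ supported on $A$.
The variable
\[
 \ip u{\nabla^2H_s(x)u}=\sum_eJ_e\sum_{i\ne j\in e}u_iu_jx_{e\setminus\{i,j\}}
\]
is Gaussian.
Its mean is at most $\Lambda\|u\|_1^2/n\le\Lambda\alpha$ in absolute value.
By Cauchy--Schwarz, its variance is at most $p^2\Lambda/n$.
If $\Lambda\alpha\le A_0/8$, its absolute value therefore exceeds $A_0/4$ with probability at most $2\exp(-A_0^2n/(128p^2\Lambda))$.

Let $u$ range over a $\frac14$-net of the unit sphere of $\R^A$, with at most $9^{|A|}$ points.
There are at most $(18e/\alpha)^{\alpha n}$ triples $(A,x,u)$.
For small enough $\alpha$, a union bound shows that, outside probability $2e^{-cn}$, we have $\|\nabla^2H_s(x)_{A,A}\|_{\mathrm{op}}\le A_0/2$ for all such $A$ and $x$.
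If also $|\mathcal D|\le\alpha n$, the Hamiltonian of $\lambda_M$ has Hessian norm at most $A_0$ on its subcube.
Lemma~\ref{lem:smooth} then gives $\Gamma\le C_0$.
Together with \eqref{eq:sparse}, this proves the claim.

\emph{Type (b).}
Join two sites when they lie in a common set $e$ with $w_e>0$.
This graph has maximum degree at most $p\Lambda$, and $\lambda_M$ is a product over the connected components of $\mathcal D$.
On a component $A$, its log-density has oscillation at most $4\sum_{e\cap A\ne\emptyset}|J_e|$.
Comparison with the uniform law (Holley--Stroock) and tensorization give
\[
 \Gamma\le\sum_{A\ne\emptyset\text{ connected}}\one_{\{A\subseteq\mathcal D\}}\exp\Bigl(4\sum_{e\cap A\ne\emptyset}|J_e|\Bigr).
\]
There are at most $n(ep\Lambda)^k$ connected sets of size $k$.
Each meets at most $\Lambda k$ sets $e$ with $w_e>0$, so the exponential has mean at most $C_1^k$, with $C_1$ independent of $\theta$.
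By \eqref{eq:sparse},
\[
 \E\Gamma\le2n\sum_{k\ge1}(2ep\Lambda C_1\sqrt\theta)^k\le2n
\]
for small enough $\theta$.
Markov's inequality completes the proof.
\end{proof}

We fix this value of $v$ for all three types.

\begin{lemma}\label{lem:local}
For all $s\in[0,1]$ and $m\ge1$, we have $\E\eta_m(\mu_s)\le Cn^2m^{-1/4}+Ce^{-cn}$.
\end{lemma}

\begin{proof}
Given $Y_s$, choose $j<m$ from Lemma~\ref{lem:dissipation}.
By data processing, $\eta_m(\mu_s)\le I(X;X^{(j)}\mid Z)$, where information is computed with $Y_s$ fixed.
For type (c), $\mu_s$ is an Ising model of spectral width at most $\Lambda\le1/(3v)$.
Lemma~\ref{lem:hs} gives $\eta_m(\mu_s)\le n^2/m$.

For types (a) and (b), let $P$ be the Glauber kernel of $\mu_s$, and define the unit vectors $f(x)=(\sqrt{P^j(x,y)})_{y\in\Omega}$.
Applying $\Var\sqrt g\le\Ent g$ to each coordinate gives, for fixed $Y_s$,
\[
 \sum_i\E\Var(f(X)\mid X_{-i})\le\sum_iI(X_i;X^{(j)}\mid X_{-i})\le n^2/m .
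\]
Given $(Y_s,M)$, the mean of $|f(X)-f(X')|^2$ is at most $4\Var_{\lambda_M}f$, and it is also at most $2$.
Conditioning additionally on $M$ decreases each expected conditional variance in the last display.
Splitting according to whether $\Gamma\le\sqrt m$, and now averaging over $Y_s$ as well, we obtain
\begin{equation}\label{eq:hellinger}
 \E|f(X)-f(X')|^2\le4\sqrt m\,\frac{n^2}m+2\PP(\Gamma>\sqrt m)\le\frac{Cn^2}{\sqrt m}+Ce^{-cn}.
\end{equation}

Let $\rho=\E[P^j(X',\cdot)\mid Y_s,Z]$, which is the law of $X^{(j)}$ given $(Y_s,Z)$.
Set $\tau=\dtv(P^j(X,\cdot),\rho)$.
Convexity of total variation and Cauchy--Schwarz give $\E\tau\le\E|f(X)-f(X')|$.
By Fano's inequality under a maximal coupling, the Shannon entropies of $\rho$ and $P^j(X,\cdot)$ differ by at most
\[
 \tau n\log2+\tau\log(e/\tau)\le3n(\tau+e^{-n}).
\]
The mean of their difference is $\E I(X;X^{(j)}\mid Z)$.
The lemma follows from \eqref{eq:hellinger}.
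\end{proof}

\subsection{From information to features}

\begin{proof}[Proof of Proposition~\ref{prop:features}]
We claim that any two laws $\rho,\rho'$ on $\Omega$ satisfy
\begin{equation}\label{eq:feature-lip}
 |\rho(\Phi)-\rho'(\Phi)|^2\le C\,W_2^2(\rho*\gamma_{2v},\rho'*\gamma_{2v}).
\end{equation}
Let $(Z,Z')$ be an optimal coupling of the two smoothed laws.
The features are multilinear, so $\rho(\Phi)=\E\Phi(Z)$ and $\rho'(\Phi)=\E\Phi(Z')$.
This proves the claim for type (c).

For the other types, replace the factors of $Z_e$ by those of $Z'_e$ one at a time.
All coordinates have bounded $L^{2p}$ norm, so H\"older's inequality gives
\[
 |\E Z_e-\E Z'_e|^2\le C\sum_{i\in e}\E(Z_i-Z'_i)^2 .
\]
Multiplying by $w_e$ and summing over $e$ proves \eqref{eq:feature-lip}.

The runs $S,S'$ are independent given $X$, so $I(X;S,S')\le2I(X;S)$.
Apply \eqref{eq:feature-lip} and \eqref{eq:robust-transport} to the pair $(S,S')$, and then \eqref{eq:robust-info} to $S$.
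For every $\mu$ this gives
\[
 V_m(\mu)\le CL\bigl(I(X;S)+K_{v,L}(\mu)\bigr)\le CL^2\bigl(\eta_m(\mu)+K_{v,L}(\mu)\bigr).
\]
Now take $\mu=\mu_s$ and use Lemma~\ref{lem:local}.
\end{proof}

\section{Simulated annealing along a Brownian bridge}

\subsection{One increment of the disorder}

Let $\mu$ be a law on $\Omega$ with full support, and let $\delta>0$.
Let $q_x$ be the density of $N(\delta\Phi(x),\delta I_d)$, and set $q_\mu=\sum_x\mu(x)q_x$.
For $\Delta\in\R^d$, define
\begin{equation}\label{eq:increment}
 g(x)=\ip\Delta{\Phi(x)}-\frac\delta2|\Phi(x)|^2,\qquad
 r(x)=\frac{e^{g(x)}}{\mu(e^g)}=\frac{q_x(\Delta)}{q_\mu(\Delta)},\qquad
 \omega=\osc g .
\end{equation}
Thus $r\mu$ is the posterior after observing $\Delta$.

\begin{lemma}\label{lem:increment}
Let $m\ge1$, $\delta\le(mn)^{-2}$, and $\Delta\sim q_\mu$.
Let $\rho$ be a fixed law on $\Omega$.
Let $\rho'$ be a law that may depend on $\Delta$ and satisfies $e^{-2m\omega}\rho\le\rho'\le e^{2m\omega}\rho$.
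Then
\[
 \E\bigl[e^{m\omega}(\rho'(r)-1)^2\bigr]\le C\delta\,|\rho(\Phi)-\mu(\Phi)|^2+C\delta^2m^2n^4 .
\]
\end{lemma}

\begin{proof}
Write $\Delta=\delta\Phi(X)+\sqrt\delta\,G$, with $X\sim\mu$ and $G$ standard Gaussian.
Then $g-\sqrt\delta\ip G\Phi$ has oscillation at most $3\delta\Lambda n$.
With $\xi=3\Lambda+\frac2n\max_x|\ip G{\Phi(x)}|$, it follows that
\[
 \omega\le\sqrt\delta\,n\xi,\qquad m\omega\le\xi .
\]
For $u>0$, Jensen's inequality gives
\[
 \E e^{u\xi}\le e^{3u\Lambda}\bigl(\E e^{2u\max_x|\ip G{\Phi(x)}|}\bigr)^{1/n}
 \le e^{3u\Lambda}\bigl(2^{n+1}e^{2u^2\Lambda n}\bigr)^{1/n}.
\]
Thus every exponential moment of $\xi$ is bounded uniformly in $n$.

Let $\bar g=g-\mu(g)$.
We have $|\bar g|\le\omega$ and $|\log r|\le\omega$.
Hoeffding's lemma gives $|\log r-\bar g|\le\omega^2/8$, and so $|r-1-\bar g|\le\omega^2e^\omega$.
Also $|\rho'(\bar g)-\rho(\bar g)|\le(e^{2m\omega}-1)\omega$.
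Therefore
\begin{align*}
 |\rho'(r)-1|&\le|\rho(\bar g)|+3m\omega^2e^{2m\omega}\\
 &\le\sqrt\delta\,|\ip G{\rho(\Phi)-\mu(\Phi)}|+3\delta\Lambda n+3\delta mn^2\xi^2e^{2\xi}.
\end{align*}
Square this bound, multiply by $e^\xi\ge e^{m\omega}$, and take expectations using Cauchy--Schwarz.
\end{proof}

\subsection{The moving signal}

Let $N\ge m^2n^2$ and $\delta=1/N$.
We write $\mu_{[k]}=\mu_{k/N}$, and let $Q_k$ be the kernel of $m$ Glauber updates for $\mu_{[k]}$.
Set $\Delta_k=Y_{(k+1)/N}-Y_{k/N}$ and $\cF_k=\sigma(\Delta_0,\ldots,\Delta_{k-1})$.
Define $g_k,r_k,\omega_k$ by \eqref{eq:increment} from $\mu_{[k]}$ and $\Delta_k$.
Given $\cF_k$, the increment $\Delta_k$ has density $q_{\mu_{[k]}}$, and $\mu_{[k+1]}=r_k\mu_{[k]}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S_k$ be the state of Algorithm~\ref{alg:bridge} after the first $m$ updates at level $k$, so that $S_0\sim\pi$.
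Let $\PP$ be the joint law of the increments and of $S_0,\ldots,S_N$.
Given the past and $S_k=y$, the pair $(\Delta_k,S_{k+1})$ has density
\begin{equation}\label{eq:stepP}
 (\Delta,y')\longmapsto q_{\mu_{[k]}}(\Delta)\sum_xQ_k(y,x)\,Q_{k+1}(x,y'),
\end{equation}
where $Q_{k+1}$ depends on $\Delta$.

\emph{Step 1: the comparison process.}
Define a second law $\QQ$, again with $S_0\sim\pi$, by replacing \eqref{eq:stepP} with
\begin{equation}\label{eq:stepQ}
 (\Delta,y')\longmapsto\sum_xQ_k(y,x)\,q_x(\Delta)\,Q_{k+1}(x,y').
\end{equation}
Under $\QQ$, the increment is generated from the intermediate state $x$, which is not recorded.

We claim that under $\QQ$ the increments have the same law as under $\PP$, and that $S_k$ has law $\mu_{[k]}$ given $\cF_k$.
Suppose that the latter holds at level $k$.
Since $Q_k$ preserves $\mu_{[k]}$, the intermediate state has law $\mu_{[k]}$ given $\cF_k$.
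Hence $\Delta_k$ has density $q_{\mu_{[k]}}$.
By Bayes' rule, the intermediate state has law $\mu_{[k+1]}$ given $\cF_{k+1}$, and $Q_{k+1}$ preserves this law.
The claim follows by induction.

Apply the last $m$ updates and keep only $Y_1$ and the output.
Data processing gives
\begin{equation}\label{eq:path}
 \E D(\mu_1\|\widehat\mu)\le D(\QQ\|\PP).
\end{equation}

\emph{Step 2: the cost of one step.}
Condition on $\cF_k$ and $S_k=y$.
For $y'$ with $Q_k^2(y,y')>0$, define the laws
\[
 \rho_{y,y'}(x)\propto Q_k(y,x)Q_k(x,y'),\qquad
 \rho'_{y,y'}(x)\propto Q_k(y,x)Q_{k+1}(x,y').
\]
The ratio of \eqref{eq:stepQ} to \eqref{eq:stepP} is $\rho'_{y,y'}(r_k)$.

Passing from $\mu_{[k]}$ to $\mu_{[k+1]}$ changes each single-site conditional probability by a factor in $[e^{-\omega_k},e^{\omega_k}]$.
Hence $e^{-m\omega_k}Q_k\le Q_{k+1}\le e^{m\omega_k}Q_k$ entrywise, and $\rho_{y,y'},\rho'_{y,y'}$ satisfy the hypothesis of Lemma~\ref{lem:increment}.
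The divergence of \eqref{eq:stepQ} from \eqref{eq:stepP} is at most their $\chi^2$-divergence.
This is at most
\begin{multline}\label{eq:onestep}
 \sum_{y'}Q_k^2(y,y')\,\E_{\Delta_k}\bigl[e^{m\omega_k}(\rho'_{y,y'}(r_k)-1)^2\bigr]\\
 \le C\delta\sum_{y'}Q_k^2(y,y')\,|\rho_{y,y'}(\Phi)-\mu_{[k]}(\Phi)|^2+C\delta^2m^2n^4 .
\end{multline}

\emph{Step 3: summation.}
The chain rule averages \eqref{eq:onestep} under $\QQ$, where $y\sim\mu_{[k]}$ by Step~1.
By reversibility,
\[
 \mu_{[k]}(y)\,Q_k(y,x)\,Q_k(x,y')=\mu_{[k]}(x)\,Q_k(x,y)\,Q_k(x,y').
\]
Thus $\rho_{y,y'}$ is the law of $X\sim\mu_{[k]}$ given that two independent runs from $X$ end at $y$ and $y'$.
The average over $y$ of the last sum in \eqref{eq:onestep} is therefore $V_m(\mu_{[k]})$.
By Proposition~\ref{prop:features}, there is $C_2\ge1$ such that
\[
 D(\QQ\|\PP)\le\frac CN\sum_{k<N}\E V_m(\mu_{[k]})+\frac{Cm^2n^4}N
 \le C_2\Bigl(\cK+\frac{L^2n^2}{m^{1/4}}+\frac{m^2n^4}N\Bigr).
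\]
Choose
\begin{equation}\label{eq:parameters}
 m=\bigl\lceil(2C_2L^2n^2/\eps)^4\bigr\rceil,\qquad N=\bigl\lceil2C_2m^2n^4/\eps\bigr\rceil .
\end{equation}
Then \eqref{eq:path} gives the stated error.
The number of updates is $2m(N+1)\le C(nL/\eps)^{28}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asl}]
Apply Lemma~\ref{lem:samplers}(i) conditionally on $Y_s$.
With $L=e^{2\ell T}$, this gives $\E K_{v,L}(\mu_s)\le L\kappa$ for every $s$.
Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Reweighting and counting}

The likelihood ratio in the preceding proof involves a sum over intermediate states, which the algorithm cannot evaluate.
We obtain a computable weight by trying several runs at each level, as in Rosenbluth sampling \cite{RR}.

\begin{algo}[Weighted annealing]\label{alg:weighted}
Take $m,N$ from \eqref{eq:parameters} with $\eps=1/2$, and draw one bridge as in Algorithm~\ref{alg:bridge}.
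A \emph{run} starts from $S_0\sim\pi$ with weight one, and does the following for $k=0,\ldots,N-1$.
\begin{enumerate}
\item Draw $U_1,\ldots,U_n$ independently from $Q_k(S_k,\cdot)$.
\item Multiply the weight by $\frac1n\sum_je^{g_k(U_j)}$.
\item Set $S_{k+1}=U_j$, where $j$ is chosen with probability proportional to $e^{g_k(U_j)}$.
\end{enumerate}
Perform $R$ independent runs on the same bridge.
Return their average weight as $\widehat\cZ$.
Return also the endpoint of one run, chosen with probability proportional to its weight.
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
A run makes $nmN\le C(nL)^{29}$ updates.
In one run, let $\rho_k$ be the empirical law of $U_1,\ldots,U_n$ at level $k$, and set $\Xi_k=\prod_{j<k}\rho_j(r_j)$.
Since $\cZ=\prod_k\mu_{[k]}(e^{g_k})$, the final weight is $\cZ\,\Xi$, where $\Xi=\Xi_N$.

Given the increments and the run up to $S_k$, the mean of $\rho_k(r_k)\one_{\{S_{k+1}=x\}}$ is $Q_k(S_k,x)r_k(x)$.
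By induction,
\begin{equation}\label{eq:unbiased}
 \E[\Xi_k\one_{\{S_k=x\}}\mid\cF_N]=\mu_{[k]}(x).
\end{equation}
When the increments are revealed along with the run, $\Xi_k$ is a martingale.
Indeed, $r_k(x)$ has mean one over $\Delta_k$ for every $x$.
Using $t\log t\le(t-1)+(t-1)^2$, we get
\[
 \E[\Xi\log\Xi]=\sum_{k<N}\E\bigl[\Xi_k\,\rho_k(r_k)\log\rho_k(r_k)\bigr]
 \le\sum_{k<N}\E\bigl[\Xi_k(\rho_k(r_k)-1)^2\bigr].
\]
By \eqref{eq:unbiased}, weighting by $\Xi_k$ gives $S_k$ the law $\mu_{[k]}$ and leaves the law of $\cF_k$ unchanged.
For $S_k\sim\mu_{[k]}$, the mean of $|\rho_k(\Phi)-\mu_{[k]}(\Phi)|^2$ is at most
\[
 \Var_{\mu_{[k]}}(Q_k\Phi)+\frac{\max_x|\Phi(x)|^2}n\le V_m(\mu_{[k]})+\Lambda ,
\]
by reversibility and Jensen's inequality.
Lemma~\ref{lem:increment} with $\rho'=\rho=\rho_k$ and Proposition~\ref{prop:features} now give $\E[\Xi\log\Xi]\le C_3(1+\cK)$.

The rest is the usual truncation argument for importance sampling; see \cite{CD} and \cite[Lemma~1.6]{Li}.
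Let $b=\exp(4(C_3(1+\cK)+1)/\eps)$.
Since $t\log t\ge-1$, we have $\E[\Xi\one_{\{\Xi>b\}}]\le\eps/4$.

Given $\cF_N$, the ratio $\overline\Xi=\widehat\cZ/\cZ$ is the average of $R$ independent copies of $\Xi$.
Each copy has conditional mean one, and $\Xi\one_{\{\Xi\le b\}}$ has conditional variance at most $b$.
Hence
\[
 \E|\overline\Xi-1|\le2\,\E[\Xi\one_{\{\Xi>b\}}]+\sqrt{b/R}\le\eps
\]
whenever $R\ge4b/\eps^2$.
This holds for the stated $R$ if $C$ is large enough.

Finally, let $\widetilde X$ be the returned sample.
By \eqref{eq:unbiased}, $\E[\overline\Xi\,\one_{\{\widetilde X\in A\}}\mid\cF_N]=\mu_1(A)$ for every $A\subseteq\Omega$.
Thus $\dtv(\widetilde\mu,\mu_1)\le\E[|\overline\Xi-1|\mid Y_1]$, and taking expectations completes the proof.
\end{proof}

\section{Weak Poincar\'e inequalities and the deterministic schedule}

We show that the two sides of a bottleneck remain far apart after smoothing, which concentration of measure forbids.

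\begin{proof}[Proof of Theorem~\ref{thm:wpi}]
Let $A\subseteq\Omega$ satisfy $\min\{\mu(A),\mu(A^c)\}\ge4\eps$, and set $q=n\cE_\mu(\one_A)>0$.
We claim that
\begin{equation}\label{eq:flux}
 q\ge q_0:=\tfrac14\,\eps^{1+8L/v}e^{-4K/v}.
\end{equation}
We may assume $q\le\eps/2$.
By Lemma~\ref{lem:hs}, $\E\Var(\one_A(X)\mid Z^{3v})\le q$.
The Bayes rule for guessing $\one_A(X)$ from $Z^{3v}$ therefore errs with probability at most $2q$.

Let $\widehat A\subseteq\R^n$ be the set on which this rule guesses one, and put $u(z)=\PP(z+\sqrt{2v}\,G\in\widehat A)$.
Then $\E|u(Z^v)-\one_A(X)|\le2q$.
By Markov's inequality, each of the sets
\[
 U_0=\{u\le q/\eps\},\qquad U_1=\{u\ge1/2\}
\]
has mass at least $2\eps$ under $\mu*\gamma_v$.
Each of their closed $\sqrt K$-neighborhoods contains $\widehat Z$ with probability at least $\eps$.
Lemma~\ref{lem:lsi}(iv) gives
\[
 \operatorname{dist}(U_0,U_1)^2\le\bigl(2\sqrt K+2\sqrt{2L\log(1/\eps)}\bigr)^2\le8K+16L\log(1/\eps).
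\]
On the other hand, Cauchy--Schwarz for a Gaussian shift gives $u(z_1)^2\le u(z_0)e^{|z_1-z_0|^2/(2v)}$.
Taking $z_0\in U_0$ and $z_1\in U_1$ proves \eqref{eq:flux}.

By scaling, assume that $f$ has minimum $0$ and maximum $1$, and let $A_t=\{f>t\}$.
With $P$ the Glauber kernel, Cauchy--Schwarz gives
\[
 \int_0^1\cE_\mu(\one_{A_t})\,dt=\frac12\sum_{x,y}\mu(x)P(x,y)|f(x)-f(y)|\le\sqrt{\cE_\mu(f)}.
\]
The variance of $f$ is at most its mean absolute deviation from a median.
Hence, by \eqref{eq:flux},
\[
 \Var_\mu f\le\int_0^1\min\{\mu(A_t),\mu(A_t^c)\}\,dt
 \le4\eps+\frac n{2q_0}\sqrt{\cE_\mu(f)}
 \le5\eps+\frac{n^2}{16q_0^2\eps}\,\cE_\mu(f).
\]
This is the stated inequality.

For the last assertion, use $N=\lceil\osc H\rceil+1$ equal steps in $\beta$.
Each Gibbs distribution is then at most $e$ times the next one.
We apply \cite[Theorem~4.13]{HMRW} in the discrete-time form \cite[Lemma~6.7]{HLY}.
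It states that, if every level satisfies $\Var f\le A_*\cE(f)+\delta_*(\osc f)^2$ with $A_*\ge1$, then $k$ updates per level give total-variation error at most
\[
 \frac N2\bigl((e-1)e^{-k/A_*}+e^2\delta_*\bigr)^{1/2}.
\]
Here $N$ and $A_*$ are polynomial in $n$, and $\delta_*=5n^{-M}$.
Taking $M$ large and $k=\lceil nA_*\rceil$ completes the proof.
\end{proof}

\end{document}
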